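\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\Nh}{\mathcal{N}_{\mathrm h}}
\newcommand{\Ns}{\mathcal{N}_{\mathrm s}}
\newcommand{\Ps}{\mathcal{P}_{\mathrm s}}
\newcommand{\uh}{\mathbf{u}_{\mathrm h}}
\newcommand{\rs}{r_{\mathrm{secrecy}}}

\begin{document}

\title{A Short Proof of the Zhou--El Gamal Criterion for Network Secrecy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou and El Gamal studied a fixed network in which the nodes store
overlapping sets of at most $l$ uniform secret bits, all transmissions are
overheard, and some unknown nodes are hacked. Independent messages are
encrypted end to end, with one-time pads obtained by random linear privacy
amplification. Perfect secrecy is achievable with high probability as
$l\to\infty$ exactly when every set of unhacked channels with positive sum
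rate stays below the rate of its shared unhacked bits. Moreover, each key bit
needs to be the XOR of only $O(\log l)$ stored bits. We give a short,
self-contained proof of this theorem, including the logarithmic bound. A
pigeonhole argument on pivot columns replaces the original estimates over all
subsets of rows of a sparse matrix. We also show that a second criterion,
which Zhou and El Gamal proved sufficient, is equivalent to the first.
\end{abstract}

\section{Introduction}

A one-time pad gives perfect secrecy on a single link at the cost of one key
bit per message bit~\cite{Shannon}. Zhou and El Gamal~\cite{ZE} asked what
replaces this rule in a network, where one secret bit may be stored at
several nodes and up to $t$ nodes may be hacked without the others knowing
which. Each pair of nodes hashes its common bits into a pad. Different pairs
draw on the same bits, so their pads need not be independent.

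An example from~\cite{ZE} shows the difficulty. Take four nodes, let $t=1$,
and give each triple of nodes its own $l/3$ bits. If node $4$ is hacked, the
three remaining channels have only $l/3$ secret bits among them, and their
messages cannot be longer than this in total. There is one such constraint
for each hacked set and each set of unhacked channels. The main theorem
of~\cite{ZE}, Theorem~3 there, says that when all these constraints hold
strictly, one choice of sparse random hash matrices protects against every
hacked set.\footnote{Numbering and comparisons refer to the arXiv
text~\cite{ZE}. We have not consulted the later journal
version~\cite{ZEjournal}.}

The work lies in showing that a sparse random matrix with prescribed zero
blocks has independent rows. The proof in~\cite{ZE} estimates, for every
subset of the rows, the probability that it sums to zero. Related
calculations appear in earlier work on sparse hashing~\cite{MM,ZB}. The
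distributed leftover hash lemma~\cite[Lemma~5.3]{Wull},
\cite[Lemma~1]{Chou} leads to the same rate conditions, but it requires
two-universal hashing, which these sparse matrices do not provide.

We look at one row at a time. If the rows are dependent, the rate condition
and the pigeonhole principle give a row in which linearly many random entries
are forced by the other rows and by its own pivot entries. This is unlikely,
and there are only $O(l)$ such events to exclude.

The probability bound for one row is Odlyzko's argument~\cite{Odlyzko}, which
we reproduce. Testing a row against the span of others is a standard device
for random matrices~\cite{Komlos,RV}. The closest work in spirit is that of
Ferber, Kwan and Sauermann~\cite{FKS}, who treat square sparse matrices
without zero blocks and combine this device with a sum over sparse kernel
vectors. Our contribution is the pigeonhole step, which handles the
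overlapping channels and makes any such sum unnecessary here.

Sections~\ref{sec:def} and~\ref{sec:results} give the model and the results,
and Section~\ref{sec:schemes} specifies the hash matrices.
Section~\ref{sec:disc} compares the arguments. All proofs are in
Section~\ref{sec:proofs}, and none uses a result of~\cite{ZE}.

\section{Definitions}\label{sec:def}

The nodes form a set $\mathcal N=\{1,\ldots,n\}$, and a \emph{channel} is a
pair $e=\{i,j\}$ of nodes. Let $\mathbf u$ be a string of independent uniform
bits. Node $i$ stores the bits in a publicly known set of positions $U_i$,
with $|U_i|\le l$. No symmetry is assumed. The ends of $e$ share the string
$\mathbf u_e$ in the positions $U_e=U_i\cap U_j$. All linear algebra is over
$\mathbb F_2$.

A \emph{hacked set} is any $\Nh\subseteq\mathcal N$ with $|\Nh|\le t$, where
$t\le n-2$. We write $\uh$ for the bits stored in $\Nh$, $\Ns$ for the
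remaining nodes, and $\Ps$ for the channels inside $\Ns$. The positions that
remain secret for $e\in\Ps$ and for $P\subseteq\Ps$ are
\[
S_e=U_e\setminus\bigcup_{i\in\Nh}U_i,\qquad S_P=\bigcup_{e\in P}S_e .
\]

The numbers $n$, $t$ and all rates are fixed while $l\to\infty$. Channel $e$
has rate $r_e\ge0$ and carries a message $\mathbf x_e$ of
$m_e=\lfloor r_el\rfloor$ bits. It is \emph{active} if $r_e>0$. We write
$r(P)$ and $m(P)$ for sums over $P$, $k$ for the number of active channels,
and $m$ for the total message length. For each set $G$ of at least two nodes,
the number of bits stored at exactly the nodes of $G$ is $\rho_Gl+O(1)$. Thus
$|S_P|=\rs(P,\Nh)\,l+O(1)$, where
\begin{equation}\label{eq:rs}
\rs(P,\Nh)=\sum_{\substack{G\subseteq\Ns:\\ e\subseteq G
\text{ for some }e\in P}}\rho_G .
\end{equation}

A \emph{scheme} chooses for each channel a function that maps $\mathbf u_e$
to a key $\mathbf s_e$ of $m_e$ bits. The choice is public. It may be random,
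independently of $\mathbf u$ and the messages. The ciphertext is
$\mathbf y_e=\mathbf x_e+\mathbf s_e$, and the eavesdropper sees $\uh$ and
the list $\mathbf y$ of all ciphertexts.

Fix $0\le\epsilon<1$. A choice of functions is \emph{secure} if
\begin{equation}\label{eq:secure}
\mathrm I[\mathbf x_e;\mathbf y,\uh]\le\epsilon\ \text{bits}
\end{equation}
for every hacked set, every $e\in\Ps$, and any messages. Here ``any
messages'' means that they have arbitrary distributions and are independent
of each other and of $\mathbf u$. \emph{Perfect secrecy} is the case
$\epsilon=0$. A scheme \emph{achieves} the rates $\{r_e\}$ if its choice is
secure with probability tending to $1$.

By \emph{random linear privacy amplification} we mean a scheme
$\mathbf s_e=M_e\mathbf u_e$ in which all rows of all the matrices are drawn
independently, and the rows of any one $M_e$ have a common distribution.

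\section{Summary of Main Results}\label{sec:results}

The first result is Theorem~3 of~\cite{ZE}, together with the sparsity
guarantee that accompanies it there.

\begin{Theorem}\label{thm:main}
In the model of Section~\ref{sec:def}, random linear privacy amplification
can achieve the rates $\{r_e\}$ if and only if, for every hacked set $\Nh$
and every $P\subseteq\Ps$,
\begin{equation}\label{eq:crit}
r(P)=0\quad\text{or}\quad r(P)<\rs(P,\Nh).
\end{equation}
More precisely:
\begin{enumerate}
\item[(a)] If \eqref{eq:crit} always holds, there is a constant $C$,
independent of $l$, such that each of the following gives perfect secrecy
with probability $1-O(1/l)$: matrices with independent Bernoulli$(p)$
entries, for any $C\ln l/l\le p\le1/2$; and key bits that are XORs of exactly
$d=\lceil C\ln l\rceil$ randomly sampled common bits.
\item[(b)] If $r(P)>\rs(P,\Nh)$ for some $\Nh$ and $P$, no scheme, linear or
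not, achieves the rates.
\item[(c)] If $r(P)=\rs(P,\Nh)>0$ for some $\Nh$ and $P$, no random linear
privacy amplification achieves the rates.
\end{enumerate}
\end{Theorem}

The restriction on the scheme in (c) is our precise form of the footnote to
the theorem in~\cite{ZE}, which assumes privacy amplification on every
channel. As noted there, some restriction is needed: two nodes whose common
bits are stored nowhere else reach equality by using those bits directly.

Theorem~4 of~\cite{ZE} gives another sufficient condition, in which the bits
of each group $G$ are apportioned among the channels inside $G$. Its
necessity is posed as a question in~\cite[Sec.~V-C]{ZE}. The two conditions
are in fact the same.

\begin{Theorem}\label{thm:flow}
For each hacked set, \eqref{eq:crit} holds for all $P\subseteq\Ps$ if and
only if there are numbers $z_e^G\ge0$, indexed by $e\subseteq G\subseteq\Ns$,
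such that
\begin{align}
\textstyle\sum_G z_e^G&>r_e &&\text{for all active }e\in\Ps,
\label{eq:demand}\\
\textstyle\sum_e z_e^G&=\rho_G &&\text{for all }G\subseteq\Ns,\ |G|\ge2.
\label{eq:supply}
\end{align}
\end{Theorem}

\section{Network Schemes}\label{sec:schemes}

Both schemes in Theorem~\ref{thm:main}(a) come from~\cite{ZE}. In the
\emph{Bernoulli scheme}, each entry of each $M_e$ is $1$ with probability
$p\le1/2$, independently of the others. This is the scheme analyzed there,
with $p$ of order $\log l/l$.

In the \emph{fixed-weight scheme}, each row of $M_e$ is independently the
indicator of a uniformly random $d$-element subset of $U_e$, where
$d\le|U_e|/2$. This is the version proposed there for practical use. Neither
scheme needs any knowledge of the hacked set.

\section{Discussions}\label{sec:disc}

\subsection{Comparison With the Original Proof}

The proof in~\cite[Sec.~VI-E]{ZE} starts with one channel. It computes the
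distribution of a sum of $j$ sparse rows and bounds a binomial sum separately
in three ranges of $j$. For several channels, it sorts the columns into as
many as $2^k$ classes, discards the small classes, and divides the subsets of
rows into two cases, one of which needs the one-channel estimates again.

The two steps in Section~\ref{sec:rank} replace all of this. They do not
depend on the number of rows in a dependency, so no ranges or cases arise.
They also give an explicit bound at every length $l$. Our constant $C$ is
inversely proportional to the gap in \eqref{eq:crit}. The theorem
in~\cite{ZE} does not specify a constant, and we have not optimized ours.

\subsection{Dense Matrices}

For $p=1/2$, the usual random-coding count can replace Lemma~\ref{lem:rank}
below. A nonempty set of rows that involves exactly the channels in $P$ has a
sum that is uniform on the coordinates $S_P$. A dependency therefore has
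probability at most $\sum_P2^{m(P)-|S_P|}$, summed over the nonempty sets
$P\subseteq\Ps$ of active channels. This reaches the same rates with
$\Theta(l)$ XORs per key bit. It does not give the logarithmic bound, because
a sum of a few sparse rows is far from uniform.

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

As in~\cite{ZE}, we first express secrecy as a rank condition. Fix the
matrices $M_e$ and a hacked set, and let $\mathbf v$ be the unhacked part of
$\mathbf u$. Stack the messages and ciphertexts of $\Ps$ into
$\mathbf x_{\mathrm s}$ and $\mathbf y_{\mathrm s}$. Then
\begin{equation}\label{eq:A}
\mathbf y_{\mathrm s}=\mathbf x_{\mathrm s}+A\mathbf v+B\uh
\end{equation}
for public matrices $A$ and $B$. Each $e\in\Ps$ contributes $m_e$ rows to
$A$. They are the rows of $M_e$, restricted to $S_e$ and extended by zeros.

\begin{Lemma}\label{lem:secure}
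If the rows of $A$ are linearly independent for every hacked set, the
matrices $M_e$ give perfect secrecy. Otherwise they are not secure.
\end{Lemma}

\begin{proof}
If the rows are independent, $A\mathbf v$ is uniform, so
$\mathbf y_{\mathrm s}$ is uniform given $\uh$ and all the messages. The rest
of the eavesdropper's view is a function of $\uh$ and the messages outside
$\Ps$. Hence the whole view is independent of $\mathbf x_{\mathrm s}$.

If $c^{\mathsf T}A=0$ with $c\ne0$, the eavesdropper can compute
$c^{\mathsf T}\mathbf x_{\mathrm s}$ from \eqref{eq:A}. Choose a channel $e$
on which $c$ is nonzero, let $\mathbf x_e$ be uniform, and set the other
messages to zero. Then a full bit of $\mathbf x_e$ is revealed, which
violates \eqref{eq:secure}.
\end{proof}

The next lemma is the core of the argument. It is proved in
Section~\ref{sec:rank}.

\begin{Lemma}\label{lem:rank}
Fix a hacked set and $b>0$. Suppose that every set $P\subseteq\Ps$ of active
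channels satisfies
\begin{equation}\label{eq:slack}
|S_P|\ge m(P)+b|P| .
\end{equation}
Then the rows of $A$ are linearly dependent with probability at most
$2^km\exp(-pb)$ in the Bernoulli scheme, and at most $(l+1)2^km\exp(-db/l)$
in the fixed-weight scheme.
\end{Lemma}

\emph{Part (a).} There are finitely many strict inequalities in
\eqref{eq:crit}. So for some $\delta>0$ and all large $l$, condition
\eqref{eq:slack} holds with $b=\delta l$ for every hacked set. Take
$C=3/\delta$. Each active channel has $|U_e|\ge\delta l\ge2d$ for large $l$,
so the fixed-weight scheme is defined. Both exponentials in
Lemma~\ref{lem:rank} are at most $l^{-3}$, and $m=O(l)$, so both bounds are
$O(1/l)$. Sum over the at most $2^n$ hacked sets and apply
Lemma~\ref{lem:secure}.

\emph{Part (b).} This is Shannon's entropy bound. Fix any secure choice of
key functions. Let the messages $\mathbf x_P$ on $P$ be uniform and the
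others zero. Fixing the values of some messages gives another admissible
distribution of messages, so \eqref{eq:secure} and the chain rule give
$\mathrm I[\mathbf x_P;\mathbf y,\uh]\le\epsilon|P|$. The view
$(\mathbf y,\uh)$ and the bits in $S_P$ together determine $\mathbf x_P$.
Therefore
\begin{align*}
m(P)&=\mathrm H[\mathbf x_P\mid\mathbf y,\uh]
      +\mathrm I[\mathbf x_P;\mathbf y,\uh]\\
    &\le|S_P|+\epsilon|P| .
\end{align*}
This fails for all large $l$ if $r(P)>\rs(P,\Nh)$.

\emph{Part (c).} Here $|S_P|\le m(P)+g$ for a constant $g\ge0$. For large
$l$, some channel of $P$ has two rows $a,a'$ in $A$. Condition on the other
$m(P)-2$ rows of $P$. Either these are already dependent, or their span has
at most $2^{g+2}$ cosets in $\mathbb F_2^{S_P}$. In the second case, the
independent and identically distributed rows $a,a'$ fall in the same coset
with probability at least $2^{-g-2}$, by Cauchy--Schwarz, and this creates a
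dependency. By Lemma~\ref{lem:secure}, the probability of security is at most
$1-2^{-g-2}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:flow}}

Suppose the numbers $z_e^G$ exist and $r(P)>0$. Summing \eqref{eq:demand}
over the active channels of $P$, and using \eqref{eq:supply} and
\eqref{eq:rs}, gives $r(P)<\rs(P,\Nh)$.

For the other direction we use Gale's supply--demand theorem~\cite{Gale}.
Consider a finite bipartite graph with nonnegative demands on one side and
nonnegative supplies on the other. The theorem says that a nonnegative flow
on the edges can meet all demands within the supplies if and only if every
set of demand vertices asks for at most the total supply of its neighbors.

Give each active $e\in\Ps$ the demand $r_e+\eta$. Give each $G\subseteq\Ns$
with $|G|\ge2$ the supply $\rho_G$, and join $e$ to $G$ when $e\subseteq G$.
By \eqref{eq:rs} and \eqref{eq:crit}, Gale's condition holds for small
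$\eta>0$, and the resulting flow satisfies \eqref{eq:demand}. To obtain
\eqref{eq:supply}, assign the unused supply of each $G$ to any channel inside
$G$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:rank}}\label{sec:rank}

For a subspace $V$ of row vectors, let $J(V)$ be the set of pivot columns of
its reduced echelon basis. Then $|J(V)|=\dim V$, and a vector of $V$ is
determined by its entries in $J(V)$.

Let $P\subseteq\Ps$ be a set of active channels, let $a$ be a row of $A$
belonging to a channel $e\in P$, and let $V$ be the span of the \emph{other}
rows of the channels in $P$. (Rows are distinguished by their index.) Call
the pair $(P,a)$ \emph{bad} if
\[
a\in V\quad\text{and}\quad|S_e\setminus J(V)|\ge b .
\]

\emph{Step 1: Every dependency gives a bad pair.} Suppose a nonempty set $R$
of rows sums to zero. Let $P$ be the set of channels with a row in $R$, and
let $V$ be the span of all $m(P)$ rows of these channels. By
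\eqref{eq:slack},
\[
\sum_{e\in P}|S_e\setminus J(V)|\ \ge\ |S_P|-\dim V\ \ge\ b|P| ,
\]
so some $e\in P$ has $|S_e\setminus J(V)|\ge b$. Take a row $a\in R$ of this
channel. It is the sum of the other rows in $R$, so removing it does not
change $V$. Thus $(P,a)$ is bad.

\emph{Step 2: A given pair is unlikely to be bad.} Consider the Bernoulli
scheme and fix $(P,a)$. Reveal all rows except $a$. This determines $V$, and
we may assume $|S_e\setminus J(V)|\ge b$. Next reveal the entries of $a$ in
$J(V)$. Only one vector of $V$ agrees with them, so $a\in V$ forces the value
of every entry of $a$ in $S_e\setminus J(V)$. These entries are still
independent, and each takes its forced value with probability at most $1-p$.
Hence the pair is bad with probability at most $(1-p)^b\le\exp(-pb)$.

There are at most $2^km$ pairs, which proves the first bound.

For the fixed-weight scheme we use the standard comparison with Bernoulli
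rows (see, e.g.,~\cite{FKS}). A uniform row of weight $d$ on $U_e$ is a
Bernoulli row of density $d/|U_e|\in[d/l,1/2]$, conditioned on having weight
$d$. This weight is the most likely of the at most $l+1$ possible ones, so
the conditioning multiplies any probability by at most $l+1$. Step~2 holds
for every value of the other rows, so we need the comparison only for the row
$a$. Each pair is therefore bad with probability at most $(l+1)\exp(-db/l)$,
which proves the second bound. \hfill$\square$

\begin{thebibliography}{12}

\bibitem{Shannon}
C.~E. Shannon, ``Communication theory of secrecy systems,''
\emph{Bell Syst. Tech. J.}, vol.~28, no.~4, pp.~656--715, 1949.

\bibitem{ZE}
H.~Zhou and A.~El~Gamal, ``Network information theoretic security,''
arXiv:2001.05169, 2020.

\bibitem{ZEjournal}
H.~Zhou and A.~El~Gamal, ``Network information theoretic security with
omnipresent eavesdropping,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.

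\bibitem{MM}
J.~Muramatsu and S.~Miyake, ``Hash property and coding theorems for sparse
matrices and maximum-likelihood coding,'' arXiv:0801.3878, 2008.

\bibitem{ZB}
H.~Zhou and J.~Bruck, ``Linear transformations for randomness extraction,''
arXiv:1209.0732, 2012.

\bibitem{Wull}
J.~Wullschleger, ``Oblivious-transfer amplification,'' arXiv:cs/0608076,
2006.

\bibitem{Chou}
R.~A. Chou, ``Private classical communication over quantum multiple-access
channels,'' arXiv:2201.11899, 2022.

\bibitem{Odlyzko}
A.~M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$
vectors,'' \emph{J. Combin. Theory Ser. A}, vol.~47, pp.~124--133, 1988.

\bibitem{Komlos}
J.~Koml\'os, ``On the determinant of $(0,1)$ matrices,''
\emph{Studia Sci. Math. Hungar.}, vol.~2, pp.~7--21, 1967.

\bibitem{RV}
M.~Rudelson and R.~Vershynin, ``The Littlewood--Offord problem and
invertibility of random matrices,'' \emph{Adv. Math.}, vol.~218, no.~2,
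pp.~600--633, 2008.

\bibitem{FKS}
A.~Ferber, M.~Kwan, and L.~Sauermann, ``Singularity of sparse random
matrices: simple proofs,'' arXiv:2011.01291, 2020.

\bibitem{Gale}
D.~Gale, ``A theorem on flows in networks,'' \emph{Pacific J. Math.},
vol.~7, pp.~1073--1082, 1957.

\end{thebibliography}

\end{document}
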